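# SMALL FORMULATIONS, ACCURACY AND THE CHINESE POSTMAN

Claude

*Autonomous unpublished manuscript*

Linear and semidefinite programs that estimate the length of a shortest postman tour within a factor $1+\varepsilon$ are studied. The constraints may depend on the graph but not on the edge lengths. For every connected undirected graph with $m$ edges, a linear program with $O(2^{1/\varepsilon}m^2\log m)$ inequalities is constructed. Cubic graphs with at most $m$ edges are given for which even a semidefinite program needs size $2^{\Omega(\min(1/\varepsilon,\,m))}$. For mixed graphs, some fixed $\varepsilon>0$ already requires size $2^{\Omega(m)}$ in the worst case, and approximation within that factor is NP-hard.

## 1. Introduction

Edmonds and Johnson [5] described the postman tours of an undirected graph by one inequality for each odd cut. They also showed that network flows suffice for directed graphs and for mixed graphs with even degrees. The flow systems are small, the system of odd cuts is exponentially large, and the general mixed case was left unsolved. We ask how far these descriptions can be shortened or extended when auxiliary variables, semidefinite constraints and a relative error $\varepsilon$ in the tour length are all allowed.

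Up to a polynomial factor in the number $m$ of edges, the worst-case size is $2^{\Theta(\min(1/\varepsilon,m))}$ for undirected graphs. For mixed graphs it is $2^{\Theta(m)}$ once $\varepsilon$ is below an absolute constant. Section 2 states the results, and Section 3 gives the construction. Section 4 develops a lower-bound argument, which is applied to cubic graphs in Section 5 and to mixed graphs in Section 6.

## 2. Formulations of the postman problem

Let $G$ be a connected graph with edge set $E$, where $|E|=m$. If some edges are directed, $G$ is assumed strongly connected. A *postman tour* is a closed walk that uses every edge and respects the directions. If it uses edge $e$ exactly $1+x_e$ times, we call $x$ a *tour vector*. For lengths $c\ge0$ put

$$\ell_c(x)=\sum_{e\in E}c_e(1+x_e),$$

and let $\mathrm{opt}(c)$ be the minimum over tour vectors. We write $x(F)$ for $\sum_{e\in F}x_e$.

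Suppose $G$ is undirected. The *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. It is *odd* if it has an odd number of edges, or equivalently if $S$ contains an odd number of nodes of odd degree. By [5, Section 3], the convex hull of the tour vectors is given by

$$x\ge0,\qquad x(F)\ge1\quad\text{for every odd cut }F. \tag{2.1}$$

A *formulation of size* $r$, for an undirected or mixed graph, is a system in $x$ and auxiliary variables $w$. It consists of linear equations and a constraint $M(x,w)\succeq0$, where $M$ is an affine map into the symmetric matrices of order $r$. Its projection $R$ on the $x$-space must contain every tour vector. The formulation is *linear* if $M$ is diagonal, that is, if it has $r$ linear inequalities. It has *ratio* $1+\varepsilon$ if

$$\ell_c(x)\ge \mathrm{opt}(c)/(1+\varepsilon)\qquad\text{for all }x\in R,\ c\ge0. \tag{2.2}$$

**Theorem 2.1.** *For $0<\varepsilon\le1$, every connected undirected graph with $m\ge2$ edges has a linear formulation of ratio $1+\varepsilon$ and size $O(2^{1/\varepsilon}m^2\log m)$.*

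**Theorem 2.2.** *There is a constant $\gamma>0$ with the following property. Whenever $t=\min(1/\varepsilon,m)$ is sufficiently large, there is a simple connected cubic graph with at most $m$ edges for which every formulation of ratio $1+\varepsilon$ has size at least $2^{\gamma t}$. This holds even if (2.2) is required only for lengths in $\{1,2\}$.*

**Theorem 2.3.** *There are constants $\varepsilon_0,\gamma>0$ such that:*

(i) *for all large $m$, there is a strongly connected mixed graph with at most $m$ edges for which every formulation of ratio $1+\varepsilon_0$ has size at least $2^{\gamma m}$;*

(ii) *it is NP-hard to approximate the length of a shortest mixed postman tour within $1+\varepsilon_0$.*

Rothvoss [16] proved that exact linear formulations of perfect matching in $K_n$ have size $2^{\Omega(n)}$. Braun and Pokutta [3] obtained this bound with the odd-cut inequalities relaxed by any constant less than one, and OpenAI [13] obtained it for semidefinite formulations. The cuts of $K_n$ have up to $n^2/4$ edges, so these theorems yield $2^{\Omega(1/\sqrt\varepsilon)}$ for the tour length. In the other direction, keeping only the small cuts in (2.1) gives size $m^{O(1/\varepsilon)}$. Theorems 2.1 and 2.2 improve both bounds until the exponents agree up to a constant factor.

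The answer differs from that for maximum-weight matching in $K_n$. There Sinha [18] showed that $\binom{n}{\Omega(1/\varepsilon)}$ inequalities are needed for $2/n\le\varepsilon\le1$, so the degree of the polynomial must grow with the accuracy.

The mixed problem is NP-hard [14] and has a $3/2$-approximation algorithm [15]. The length of the repeated edges alone is hard to approximate [22]. Theorem 2.3 concerns the length of the whole tour.

## 3. Joins and small odd cuts

In this section $G$ is undirected. A *join* is an edge set $J$ that has odd degree exactly at the odd-degree nodes of $G$. The joins form a coset of the cycle space over $\mathbb F_2$, and a cut is odd if and only if it meets $J$ in an odd number of edges.

Fix a join $J$ and an edge $e\in J$. For $x\ge0$ consider the condition

$$x(F)\ge1\quad\text{for every cut }F\text{ with }F\cap J=\{e\}. \tag{3.1}$$

These cuts are odd, so every tour vector satisfies (3.1). Give the edges of $J\setminus\{e\}$ infinite capacity and every other edge $f$ capacity $x_f$. By the max-flow min-cut theorem, (3.1) says that a unit flow exists between the ends of $e$. Hence it can be written with flow variables, equations and at most $2m$ inequalities.

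That the constraints tight at one join have a small formulation is due to Walter and Weltge [20], following Ventura and Eisenbrand [19]. The point here is that a few joins suffice to make every small minimal odd cut tight. The covering argument is in the spirit of the hashing used in [10].

### 3.1. *Covering construction*

*Step 0.* Put $k=\lfloor1/\varepsilon\rfloor$ and $q=\lceil2^{k-1}\ln(3m)\rceil$.

*Step 1.* Choose $q$ joins independently and uniformly at random.

*Step 2.* Impose $x\ge0$, and impose (3.1) for every chosen join $J$ and every $e\in J$.

**Proof of Theorem 2.1.** The system is a linear formulation of size at most $m+2qm^2$. We show that it has ratio $1+\varepsilon$ with probability at least $1/2$.

A *bond* is a nonempty cut whose two sides are connected. Let $F$ be an odd bond with $j\le k$ edges. Any two edges of $F$ lie on a cycle that contains no other edge of $F$. Therefore restriction to $F$ maps the cycle space onto the even subsets of $F$. It follows that, for a uniformly random join $J$, the set $J\cap F$ is uniform among the odd subsets of $F$. Thus

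$$\Pr\big[\,|J\cap F|=1\,\big]=j/2^{j-1}\ge j/2^{k-1}. \tag{3.2}$$

The probability that no chosen join meets $F$ exactly once is at most $\exp(-qj/2^{k-1})\le(3m)^{-j}$. There are at most $m^j$ bonds with $j$ edges, and $\sum_{j\ge1}3^{-j}=1/2$. So, with probability at least $1/2$, the system implies $x(F)\ge1$ for every odd bond with at most $k$ edges.

Assume that it does, and let $x\in R$. Every cut is a disjoint union of bonds, so every odd cut contains an odd bond. Hence $x$ satisfies (2.1) on odd cuts with at most $k$ edges. Larger cuts have more than $1/\varepsilon$ edges, so $x+\varepsilon\mathbf 1$ satisfies all of (2.1). By the theorem of Edmonds and Johnson,

$$\mathrm{opt}(c)\le\ell_c(x)+\varepsilon\,c(E)\le(1+\varepsilon)\,\ell_c(x).\qquad\square$$

The construction can be made deterministic, with size and running time $2^{O(k)}m^{O(1)}$. Write the joins in coordinates on a cycle basis, and use all points of a sample space of bias at most $2^{-k}$ [12]. For an odd bond $F$ with $j\le k$ edges, Fourier inversion gives each odd subset of $F$ probability at least $2^{1-j}(1-2^{j-1-k})>0$.

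The auxiliary variables are essential. Let $k<1/\varepsilon$ now be odd, and join two nodes by $k$ internally disjoint paths of $m/k$ edges each. Let $F$ contain one edge of each path, and let $c$ be its indicator. Then $\mathrm{opt}(c)=k+1$, so (2.2) excludes every point that vanishes on $F$.

Without auxiliary variables, each inequality $a\cdot x\ge b$ of a linear formulation has $a\ge0$. To exclude the points that vanish on $F$ and are arbitrarily large elsewhere, some inequality must have $b>0$ and support inside $F$. Its support is all of $F$, because each path gives a tour vector. Thus $(m/k)^k$ inequalities are needed.

## 4. Averaging a factorization

The lower bounds average a semidefinite factorization over configurations that leave the slack unchanged, and then apply a functional due to Grigoriev [9]. This plan is that of [13]; see the account in [6, Remark 4.5]. Related exponential lower bounds appear in [6, 11]. We do not claim the method as new. We give a self-contained version in which the averaging takes place in pieces of constant size.

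Norms of matrices are Frobenius norms, and $\operatorname{Var}\Phi=\mathbb E\|\Phi-\mathbb E\Phi\|^2$.

A *scheme* has a finite set $U$ of *states*, a finite set $Y$ of *views*, and a set $Z$ of *values*, equal to $\mathbb F_2$ or $\mathbb F_2^2$. For each view $y$ and value $z$ it has a probability distribution $\nu_{y,z}$ on $U$. Views and values are always drawn uniformly. Put $\nu_y=\mathbb E_z\nu_{y,z}$ and $\mu=\mathbb E_y\nu_y$.

For a function $\Phi$ from $U$ to a Euclidean space, let $\Phi_y(z)$ be its mean under $\nu_{y,z}$. The scheme has *leakage at most* $\rho$ if every such $\Phi$ satisfies

$$\mathbb E_y\operatorname{Var}_z\Phi_y(z)\le\rho\,\mathbb E_y\operatorname{Var}_{\nu_y}\Phi. \tag{4.1}$$

Given $n$ schemes with the same $Z$, we let $u,y,z$ denote $n$-tuples and let $\nu_{y,z}$ and $\mu$ denote the product distributions. The characters of $Z^n$ are written $\chi_\alpha$. The *degree* $|\alpha|$ of $\pm\chi_\alpha$ is the number of the $n$ coordinates on which it depends.

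A *parity system* is a list of functions $\psi_j$, each of the form $\pm\chi_\alpha$. Put $\psi_Q=\prod_{j\in Q}\psi_j$, and let $\mathrm{viol}(z)$ count the $j$ with $\psi_j(z)=-1$. The system is *$\eta$-expanding* if $\psi_Q$ has degree at least $\eta|Q|$ whenever $|Q|\le\eta n$.

**Theorem 4.1.** *For each $\eta\in(0,1)$ there is $\rho>0$ with the following property. Take $n\ge3/\eta$ schemes of leakage at most $\rho$, and an $\eta$-expanding parity system. Let $A(u)$ and $B(y)$ be positive semidefinite matrices of order $r$. Suppose that $\operatorname{tr}A(u)B(y)\le\Delta$ for all $u,y$, and that*

$$\operatorname{tr}A(u)B(y)=\mathrm{viol}(z)-\tfrac12\qquad\text{whenever }\nu_{y,z}(u)>0. \tag{4.2}$$

*Then $r\ge2^n/(2\Delta)$.*

The first lemma below, which is standard [8, 21], supplies the matrices in our applications. The other two are used to prove the theorem.

**Lemma 4.2.** *Let $R$ be the projection of a formulation of size $r$. Given points $x^i\in R$ and affine functions $g_j$ that are non-negative on $R$, there are positive semidefinite matrices $A_i,B_j$ of order $r+1$ with $g_j(x^i)=\operatorname{tr}A_iB_j$.*

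**Proof.** Being bounded below, $g_j$ is constant in every direction that preserves the equations and $M$. It is therefore an affine function of $M$. Restrict to the smallest face of the semidefinite cone containing all feasible values of $M$. There Slater's condition holds, and duality gives $g_j=\operatorname{tr}MB_j'+\beta_j$ on the feasible set, with $B'_j\succeq0$ and $\beta_j\ge0$. Take $A_i=M(x^i,w^i)\oplus1$ for a feasible $w^i$, and $B_j=B'_j\oplus\beta_j$. $\square$

**Lemma 4.3.** *Let $\kappa\ge1$, let the $n$ schemes have leakage at most $\kappa^{-4}$, and let $A(u)\succeq0$ for all $u$. Then for each $y$ there is a positive semidefinite block matrix $\Gamma_y$ such that*

$$A_y(z)=\sum_{\alpha,\beta}\kappa^{-|\alpha|-|\beta|}\chi_\alpha(z)\chi_\beta(z)\,\Gamma_y[\alpha,\beta], \tag{4.3}$$

*and $\mathbb E_y\|\Gamma_y\|^2\le\mathbb E_\mu\|A\|^2$.*

**Proof.** First let $n=1$ and fix $y$. Expand the positive semidefinite square root as $P(z)=A_y(z)^{1/2}=\sum_\alpha P_\alpha\chi_\alpha(z)$. Let $V$ be the row of blocks $\kappa^{|\alpha|}P_\alpha$, and put $\Gamma_y=V^{\mathsf T}V$. Then (4.3) holds.

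Write

$$\bar A=\mathbb E_zA_y(z)=\sum_\alpha P_\alpha^2,\qquad D=\sum_{\alpha\ne0}P_\alpha^2 .$$

We have $VV^{\mathsf T}=\bar A+(\kappa^2-1)D$. Also $0\preceq D\preceq\bar A$, so $\operatorname{tr}D^2\le\operatorname{tr}\bar AD$. Therefore

$$\|\Gamma_y\|^2=\|VV^{\mathsf T}\|^2\le\|\bar A\|^2+(\kappa^4-1)\operatorname{tr}\bar AD. \tag{4.4}$$

Let $W=\bar A^{1/2}$. Since $\mathbb E_z(P(z)-W)^2=D+(P_0-W)^2\succeq D$,

$$\operatorname{tr}\bar AD\le\mathbb E_z\|(P(z)-W)W\|^2\le\mathbb E_z\|P(z)^2-W^2\|^2=\operatorname{Var}_zA_y(z). \tag{4.5}$$

To see the middle inequality, take orthonormal eigenvectors $e_i$ of $P(z)$ and $f_j$ of $W$, with eigenvalues $p_i,w_j\ge0$. Between these bases the two matrices have entries $(p_i-w_j)w_j\langle e_i,f_j\rangle$ and $(p_i-w_j)(p_i+w_j)\langle e_i,f_j\rangle$.

Now (4.1), (4.4) and (4.5) give

$$\mathbb E_y\|\Gamma_y\|^2\le\mathbb E_y\big(\|\bar A\|^2+\operatorname{Var}_{\nu_y}A\big)=\mathbb E_\mu\|A\|^2 .$$

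For general $n$, apply this to the first coordinate with $u_2,\dots,u_n$ fixed. For each $y_1$ the result is a positive semidefinite function of $u_2,\dots,u_n$. Apply the same step to its second coordinate, and continue. The identity (4.3) is linear in $\Gamma$, so it is preserved by the later averaging, and the $n$ identities compose to (4.3). No step increases the mean squared norm. $\square$

**Lemma 4.4** [9, 17]. *Take an $\eta$-expanding system with $n\ge3/\eta$, and put $d=\eta^2n/6$. There is a linear functional $\Lambda$ on the real functions on $Z^n$ such that $\Lambda(1)=\Lambda(\psi_j)=1$ for all $j$, $|\Lambda(\chi_\alpha)|\le1$ for all $\alpha$, and the matrix $(\Lambda(\chi_\alpha\chi_\beta))_{|\alpha|,|\beta|\le d}$ is positive semidefinite.*

**Proof.** Call $Q$ *short* if $|Q|\le\eta n/3$. If $Q,Q'$ are short and $\psi_Q=\pm\psi_{Q'}$, then $\psi_{Q\triangle Q'}$ has degree zero, so $Q=Q'$ by expansion. We may therefore define $\Lambda(\psi_Q)=1$ for short $Q$, and $\Lambda(\chi_\alpha)=0$ when $\chi_\alpha$ is not $\pm\psi_Q$ for any short $Q$.

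For $|\alpha|,|\beta|\le d$, write $\alpha\sim\beta$ if $\Lambda(\chi_\alpha\chi_\beta)\ne0$. Suppose $\alpha\sim\alpha_0$ and $\beta\sim\alpha_0$. Then $\chi_\alpha\chi_{\alpha_0}=\sigma_\alpha\psi_Q$ and $\chi_\beta\chi_{\alpha_0}=\sigma_\beta\psi_{Q'}$, with signs $\sigma_\alpha,\sigma_\beta$ and short $Q,Q'$. The function $\psi_{Q\triangle Q'}=\sigma_\alpha\sigma_\beta\chi_\alpha\chi_\beta$ has degree at most $2d$. By expansion, $|Q\triangle Q'|\le2d/\eta=\eta n/3$. Hence $\Lambda(\chi_\alpha\chi_\beta)=\sigma_\alpha\sigma_\beta$. So $\sim$ is an equivalence relation, and the matrix is block diagonal with blocks $\sigma\sigma^{\mathsf T}$. $\square$

**Proof of Theorem 4.1.** We first rescale the factors; compare [4]. After restricting to the span of the ranges of the $A(u)$, we may assume that their convex hull contains a positive definite matrix. Choose one, $A^*$, of largest determinant. Conjugate the $A(u)$ by $(A^*)^{-1/2}$ and the $B(y)$ by $(A^*)^{1/2}$. This preserves all traces of products and makes $A^*=I$.

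Differentiating $\det((1-s)I+sA(u))$ at $s=0$ gives $\operatorname{tr}A(u)\le r$. Since $I$ is a convex combination of the $A(u)$, we have $\operatorname{tr}B(y)\le\Delta$. Thus $\|A(u)\|\le r$ and $\|B(y)\|\le\Delta$.

Put $\kappa=32^{6/\eta^2}$ and $\rho=\kappa^{-4}$, so that $\kappa^{-d}=32^{-n}$. By Lemma 4.3, some $y$ has $\|\Gamma_y\|\le r$. The numbers $h_{\alpha\beta}=\operatorname{tr}\Gamma_y[\alpha,\beta]B(y)$ form a positive semidefinite matrix, and $|h_{\alpha\beta}|\le r\Delta$. Averaging (4.2) over $\nu_{y,z}$ gives, for every $z$,

$$\mathrm{viol}(z)-\tfrac12=\sum_{\alpha,\beta}\kappa^{-|\alpha|-|\beta|}h_{\alpha\beta}\,\chi_\alpha(z)\chi_\beta(z).$$

Apply $\Lambda$. Since $\mathrm{viol}=\sum_j(1-\psi_j)/2$, the left side becomes $-1/2$. On the right, the terms with $|\alpha|,|\beta|\le d$ sum to the inner product of two positive semidefinite matrices, which is non-negative. There are at most $16^n$ other terms, each of absolute value at most $32^{-n}r\Delta$. Hence $1/2\le2^{-n}r\Delta$. $\square$

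## 5. Cubic graphs

We begin with a scheme whose views are pieces of matchings. Let $L=2p+1$ and $s\in\{0,1\}$.

- A state is a colouring of $L$ points by $0$ and $1$ whose sum is $s$ modulo 2.
- A view is an ordered triple of distinct points, called *ports*, together with a partition of the other points into pairs.
- A value is a triple $z\in\mathbb F_2^3$ with sum $s$, identified with its first two entries.

Under $\nu_{y,z}$ the ports receive the colours $z$. Each pair independently receives one uniformly random colour for both of its points.

**Lemma 5.1.** *This scheme has leakage at most $6/p$.*

**Proof.** The four values are $z^0=(s,s,s)$ and, for $j=1,2,3$, the triple $z^j$ that has $s$ in place $j$ only. Hence

$$\operatorname{Var}_z\Phi_y(z)\le\sum_{j=1}^3\big\|\tfrac12\big(\Phi_y(z^j)-\Phi_y(z^0)\big)\big\|^2. \tag{5.1}$$

Fix $j$. From $y$ form a structure $\pi$ with one port and $p$ pairs, by keeping port $j$ and making the other two ports into an unmarked pair. Let $\nu_\pi$ give the port colour $s$ and the $p$ pairs independent uniform colours. Then

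$$\nu_\pi=\tfrac12(\nu_{y,z^0}+\nu_{y,z^j})\le2\nu_y,$$

so $\operatorname{Var}_{\nu_\pi}\Phi\le2\operatorname{Var}_{\nu_y}\Phi$.

Under $\nu_\pi$, regard $\Phi$ as a function of $p$ independent bits. The $j$th vector in (5.1) is, up to sign, its Fourier coefficient at the bit of the new pair. Given $\pi$, the new pair is equally likely to be any of the $p$ pairs. By Parseval's identity, the $j$th term has mean at most

$$\frac1p\,\mathbb E_\pi\operatorname{Var}_{\nu_\pi}\Phi\le\frac2p\,\mathbb E_y\operatorname{Var}_{\nu_y}\Phi .$$

Summing over $j$ proves the lemma. $\square$

**Proof of Theorem 2.2.** There is a constant $h\in(0,1]$ such that, for every large even $n$, some simple cubic graph $H$ on $n$ nodes has $|\delta(X)|\ge h|X|$ whenever $|X|\le n/2$ [2]. Put $\eta=h/(h+3)$, take $\rho$ from Theorem 4.1, and fix $p\ge6/\rho$.

Place a copy of the scheme at each node $v$ of $H$, with $s=1$ at one node and $s=0$ at all others. Index its ports by the three edges at $v$. For each edge $e=vw$ put $\psi_e(z)=(-1)^{z_{v,e}+z_{w,e}}$.

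This parity system is $\eta$-expanding. Let $Q$ be a set of at most $\eta n$ edges. Let $X$ be the set of nodes meeting three edges of $Q$, and $X'$ the set meeting one or two. The degree of $\psi_Q$ is $|X'|$. We have $|X|\le2|Q|/3\le n/2$, and every edge leaving $X$ belongs to $Q$ and ends in $X'$. Thus $h|X|\le2|X'|$, and

$$2|Q|\le3|X|+2|X'|\le2|X'|/\eta .$$

Form a graph $G_0$ on the $nL$ points of the schemes. Two points are adjacent if they belong to the same node of $H$ or to adjacent nodes. Every point has degree $4L-1$, which is odd. Replace each point by a cycle of length $4L-1$, with one of its edges attached at each node of the cycle. The resulting graph $G$ is simple, connected and cubic. It has $N=nL(4L-1)$ nodes and $m'=3N/2=\Theta(n)$ edges.

A view $y$ gives a perfect matching of $G_0$: take all its pairs and, for each edge of $H$, the edge between the two corresponding ports. This matching covers one node of each cycle of $G$. The cycles are odd, so it extends to a perfect matching of $G$. The incidence vector $x(y)$ of this matching is a tour vector, because $G$ is cubic.

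A state $u$ gives the set $S(u)$ of nodes on the cycles coloured $1$. This set has odd cardinality, so $F(u)=\delta(S(u))$ is an odd cut. If $\nu_{y,z}(u)>0$, the matching edges in this cut are exactly those joining ports of different colours. Hence

$$x(y)(F(u))=\mathrm{viol}(z). \tag{5.2}$$

Let $c=c(u)$ be $2$ on $F(u)$ and $1$ elsewhere. Every tour vector $x$ satisfies

$$\ell_c(x)=c(E)+x(E)+x(F(u))\ge\lambda(u),\qquad\text{where }\lambda(u)=c(E)+N/2+1\le3m' .$$

Suppose $\varepsilon\le1/(6m')$. Then (2.2) gives $\ell_c\ge\lambda(u)-\varepsilon\lambda(u)\ge\lambda(u)-1/2$ on $R$. Thus the affine function $g_u=\ell_c-\lambda(u)+1/2$ is non-negative on $R$, and

$$g_u(x(y))=x(y)(F(u))-\tfrac12\le m' .$$

By Lemma 4.2, (5.2) and Theorem 4.1, the size $r$ of the formulation satisfies $r+1\ge2^n/(2m')$.

Finally, choose the largest even $n$ for which $m'\le t/6$. Then $m'\le m$, $\varepsilon\le1/(6m')$ and $n=\Theta(t)$. $\square$

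In particular, exact formulations for these cubic graphs have size $2^{\Omega(N)}$, while (2.1) has $2^{O(N)}$ inequalities. The same lower bound holds for their perfect matching polytopes, since the only points used are perfect matchings.

## 6. The mixed postman problem

For directed graphs and even mixed graphs, the flow systems of [5, Section 7] are linear formulations of ratio $1$ and size $O(m)$. Every mixed graph has one of ratio $1$ and size $O(m2^m)$. Indeed, prescribe for each undirected edge a direction in which it must be used at least once. Each such choice gives an integral circulation polyhedron. These polyhedra have a common recession cone and can be combined by the disjunctive construction of [1]. Theorem 2.3(i) says that a small fixed error does not remove the exponential.

A *balance system* consists of Boolean variables and constraints. A constraint is a list of an even number of literals, repetitions allowed, exactly half of which must be true. In addition, some variables may carry a *wish* for one of the two values.

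**Lemma 6.1.** *Let a balance system have $K$ occurrences of literals, each variable occurring at least once and at most $b$ times. One can construct in polynomial time a strongly connected mixed graph with $4K$ edges and, for any set of wishes, lengths in $\{1,\dots,b+1\}$ and a number $\lambda=O(bK)$, with these properties:*

(i) *every solution gives a tour, independent of the wishes, whose length is $\lambda$ plus the number of wishes denied;*

(ii) *from any tour of length $\lambda+t$, one can mark at most $t$ variables and assign values to the others that grant their wishes and satisfy every constraint without a marked variable.*

**Proof.** Each constraint $C$ has two nodes $C^+$ and $C^-$. A variable with $o$ occurrences has a directed cycle $a_1,a_1',\dots,a_o,a_o'$. If its $i$th occurrence is in $C$, join $a_i$ to $C^+$ and $a_i'$ to $C^-$ by undirected edges, exchanging $C^+$ and $C^-$ if the occurrence is negated. The cycle and these $2o$ edges form the *gadget* of the variable. The gadgets partition the edges.

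If the graph is disconnected, choose one constraint node from each component and identify them. A tour is still balanced at this node within each former component, because the node separates them.

Call a tour *true* on a gadget if it uses each undirected edge once, toward $a_i$ and away from $a_i'$, uses the edges $a_ia_i'$ twice, and uses the other cycle edges once. Call it *false* if the undirected edges are used once in the opposite directions, the edges $a_i'a_{i+1}$ twice, and the other cycle edges once. In either state, a true literal leaves $C^+$ and enters $C^-$, and a false literal does the reverse. So if every gadget meeting $C$ is true or false, then $C^+$ and $C^-$ are balanced exactly when $C$ is satisfied.

Give the undirected edges length $b+1$ and the directed edges length $1$. For each wish, raise to $2$ the length of one directed edge that is repeated in the unwanted state. Put $\lambda=c(E)+K$. On a true or false gadget, $\sum c_ex_e$ equals $o$, plus one if a wish is denied. This proves (i).

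On any other gadget, $\sum c_ex_e\ge o+1$. This is clear if an undirected edge is repeated. If none is, the values $x_e$ on consecutive cycle edges differ by exactly one. Their total is then at least $o$, with equality only if they alternate between $0$ and $1$, which makes the gadget true or false. For (ii), mark the variables whose gadgets contribute more than $o$. $\square$

**Proof of Theorem 2.3(i).** We need an expanding parity system that is far from satisfiable. Take $n$ variables over $\mathbb F_2$ and $2n$ equations with five positions each. Fill the $10n$ positions by a uniformly random arrangement of ten copies of each variable.

Put $\eta=10^{-5}$. Fix $s\le\eta n$ equations and expose their positions in turn. Each position repeats an earlier variable with conditional probability at most $50s/(10n-5s)\le10s/n$. So the probability that some $s$ equations have $2s$ or more repeats is at most

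$$\binom{2n}{s}\,2^{5s}\,(10s/n)^{2s}\le(6400\,e\,s/n)^s\le5^{-s}.$$

These bounds sum to less than one. Fix an arrangement in which none of these events occurs. Then any $s\le\eta n$ equations contain at least $s$ variables exactly once. The system is therefore $\eta$-expanding, whatever its right-hand sides.

The left-hand sides take at most $2^n$ values in $\mathbb F_2^{2n}$, and a Hamming ball of radius $n/5$ in this space has at most $2^{0.94n}$ points. Hence we can choose the right-hand sides so that

$$\mathrm{viol}(z)\ge n/5\qquad\text{for all }z. \tag{6.1}$$

For each variable use the following scheme. A state is a string in $\{0,1\}^L$, a view is one of its $L$ places, and $\nu_{y,z}$ is uniform on the strings with bit $z$ in place $y$. By Parseval's identity, the leakage is at most $1/L$. Fix $L\ge1/\rho$, with $\rho$ from Theorem 4.1.

Build a balance system on the $nL$ bits $u_v(i)$. For each equation, with variables $v_1,\dots,v_5$, and each $(i_1,\dots,i_5)\in\{1,\dots,L\}^5$, introduce four new variables and the constraint

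$$\big(u_{v_1}(i_1),\dots,u_{v_5}(i_5),\ f,\ f_1,f_1,\ f_2,f_2,\ f_3,f_3\big). \tag{6.2}$$

The variables $f_1,f_2,f_3$ can be chosen to satisfy (6.2) exactly when $f$ is the sum modulo 2 of the first five bits. Thus every state $u$ extends to a solution, and Lemma 6.1 gives a tour vector $x(u)$. Each variable occurs at most $10L^4$ times, and the graph has $\Theta(n)$ edges.

A view $y$ *selects* one constraint for each equation, namely the one with indices $(y_{v_1},\dots,y_{v_5})$. Let the variable $f$ of that constraint wish for the right-hand side of the equation, and let $c(y)$ be the resulting lengths. There are always $2n$ wishes, so $\lambda=O(n)$ does not depend on $y$. By Lemma 6.1(i),

$$\ell_{c(y)}(x(u))=\lambda+\mathrm{viol}(z),\qquad\text{where }z_v=u_v(y_v). \tag{6.3}$$

Now take any tour, of length $\lambda+t$, and apply Lemma 6.1(ii). Give the marked variables arbitrary values and put $z_v=u_v(y_v)$. Every violated equation has a marked variable in its selected constraint. Each variable lies in at most ten selected constraints, so (6.1) gives $t\ge n/50$.

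Choose the constant $\varepsilon_0\le1$ so that $\varepsilon_0\lambda\le n/100$. For $n\ge100$, a formulation of ratio $1+\varepsilon_0$ then has $\ell_{c(y)}-\lambda-1/2\ge0$ on $R$. Lemma 4.2, (6.3) and Theorem 4.1, with $\Delta=2n$, give $r+1\ge2^n/(4n)$. Take $n$ as large as the bound of $m$ edges permits. $\square$

**Proof of Theorem 2.3(ii).** We use the following result [7]. For some $\beta>0$, given a 3-CNF formula with $q$ clauses in which each variable occurs five times, it is NP-hard to distinguish whether the formula is satisfiable or every assignment fails at least $\beta q$ clauses.

Replace each clause $(l_1,l_2,l_3)$ by the constraint $(l_1,l_2,l_3,f,f_1,f_2)$, with three new variables, and let $f$ wish to be false. With $f$ false, this constraint can be satisfied exactly when the clause is. Apply Lemma 6.1, which gives $\lambda=O(q)$.

If the formula is satisfiable, there is a tour of length $\lambda$. Conversely, a tour of length $\lambda+t$ gives an assignment that fails at most $5t$ clauses. In the second case, therefore, every tour has length at least $\lambda+\beta q/5$. Decreasing $\varepsilon_0$ if necessary completes the proof. $\square$

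The constants have not been optimized, and two questions remain. In the undirected case, the best base of the exponential in $1/\varepsilon$ lies between $2^\gamma$ and $2$, and we have not determined it. In the mixed case, our $1+\varepsilon_0$ is very close to $1$, so a wide interval separates it from the ratio $3/2$ of [15].
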